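# Stabilized SQP at minimizers with at most one critical multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract** Izmailov and Solodov (Math Program 133:93–120, 2012) proved that, for equality constraints, the stabilized sequential quadratic programming method (sSQP) is locally superlinearly convergent near any noncritical Lagrange multiplier. Their counterexamples for inequality constraints involve either a stationary point that is not a minimizer, or a minimizer violating the Mangasarian–Fromovitz constraint qualification (MFCQ). We examine what can be recovered at minimizers satisfying MFCQ. If no multiplier is critical, we prove that all multipliers satisfy the second-order sufficient condition, so that sSQP converges near each of them. One critical multiplier changes this completely. We construct infinitely smooth problems whose multipliers form a simplex of any given positive dimension, with only one vertex critical. The noncritical multipliers near which sSQP is locally convergent form an arbitrarily prescribed relatively open set. Near the other noncritical multipliers, there are subproblems with no stationary points. For a fixed dimension, all these problems have the same Taylor series at the solution. Hence no condition on derivatives at the solution, of whatever order, characterizes local convergence for smooth problems. We also give a quadratically constrained problem in three variables, with MFCQ, quadratic growth and one critical multiplier, for which local solvability of subproblems fails at every multiplier.

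**Keywords** Stabilized SQP · Critical multipliers · Second-order sufficiency · Solvability of subproblems · Linear complementarity problem · Quadratic growth

**Mathematics Subject Classification** 90C30 · 90C33 · 90C55 · 65K05

## 1 Introduction

We study the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0, \tag{1}$$

with twice continuously differentiable $f:\mathbf R^n\to\mathbf R$, $h:\mathbf R^n\to\mathbf R^l$ and $g:\mathbf R^n\to\mathbf R^m$. Its Lagrangian is $L(x,\lambda,\mu)=f(x)+\langle\lambda,h(x)\rangle+\langle\mu,g(x)\rangle$. Solutions of the Karush–Kuhn–Tucker (KKT) system are the zeros of the residual

$$\sigma(x,\lambda,\mu)=\left\|\left(\frac{\partial L}{\partial x}(x,\lambda,\mu),\ h(x),\ \min\{\mu,-g(x)\}\right)\right\|. \tag{2}$$

Fix a stationary point $\bar x$, with multiplier set $\mathcal M$ and set $A$ of active inequalities. Put

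$$C=\{\xi\mid h'(\bar x)\xi=0,\ g_A'(\bar x)\xi\le0,\ \langle f'(\bar x),\xi\rangle\le0\},\qquad \mathcal H(\lambda,\mu)=\frac{\partial^2L}{\partial x^2}(\bar x,\lambda,\mu),$$

and let $C^*=\{y\mid\langle y,\xi\rangle\ge0\ \ \forall\xi\in C\}$. A multiplier $(\bar\lambda,\bar\mu)\in\mathcal M$ satisfies the second-order sufficient condition (SOSC) if

$$\langle\mathcal H(\bar\lambda,\bar\mu)\xi,\xi\rangle>0\quad\forall\xi\in C\setminus\{0\}. \tag{3}$$

It is *critical* [11, Sect. 3] if some $\xi\in C\setminus\{0\}$ satisfies

$$\mathcal H(\bar\lambda,\bar\mu)\xi\in C^*,\qquad\langle\mathcal H(\bar\lambda,\bar\mu)\xi,\xi\rangle=0. \tag{4}$$

Thus SOSC implies noncriticality.

The sSQP method was introduced by Wright [14] for problems with nonunique multipliers; see also [9]. From a current point $(\tilde x,\tilde\lambda,\tilde\mu)$, it moves to a stationary point of

$$\begin{aligned}
\text{minimize}_{(x,\lambda,\mu)}\quad&\langle f'(\tilde x),x-\tilde x\rangle+\frac12\left\langle\frac{\partial^2L}{\partial x^2}(\tilde x,\tilde\lambda,\tilde\mu)(x-\tilde x),x-\tilde x\right\rangle+\frac\sigma2(\|\lambda\|^2+\|\mu\|^2)\\
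\text{subject to}\quad&h(\tilde x)+h'(\tilde x)(x-\tilde x)-\sigma(\lambda-\tilde\lambda)=0,\\
&g(\tilde x)+g'(\tilde x)(x-\tilde x)-\sigma(\mu-\tilde\mu)\le0.
\end{aligned} \tag{5}$$

Except in Remark 2, we take $\sigma=\sigma(\tilde x,\tilde\lambda,\tilde\mu)$. Write $\rho=\|\tilde x-\bar x\|+\operatorname{dist}((\tilde\lambda,\tilde\mu),\mathcal M)$, and note that locally $\sigma=O(\rho)$. The convergence theory rests on two properties of a multiplier $(\bar\lambda,\bar\mu)$.

**Property 1** (*error bound*). For some $K>0$, all current points near $(\bar x,\bar\lambda,\bar\mu)$ satisfy $\rho\le K\sigma$.

**Property 2** (*solvability of subproblems*). For some $K>0$ and all current points near $(\bar x,\bar\lambda,\bar\mu)$, problem (5) has a stationary point within distance $K\rho$ of the current point.

We use three known facts.

- Property 1 holds if and only if the multiplier is noncritical [11, Remark 1 and Proposition 3].
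- SOSC implies both properties [7].
- The two properties together imply *local superlinear convergence* (see [8, Theorem 1] and [11, Sect. 1]). This means that every starting point close enough to $(\bar x,\bar\lambda,\bar\mu)$ admits an sSQP sequence with steps as in Property 2, and that such sequences converge superlinearly to points of $\{\bar x\}\times\mathcal M$.

Izmailov and Solodov [11] showed that Property 1 implies Property 2 when there are no inequalities, and gave two examples in which this implication fails otherwise. In the first, taken from Bonnans [3], $\bar x$ is not a local minimizer. In the second, $\bar x$ is the only feasible point, and the Mangasarian–Fromovitz constraint qualification (MFCQ) fails.

Recently, Hang and Sarabi [10] obtained convergence under noncriticality for polyhedral composite problems. They assume a relative interior condition, which for (1) is strict complementarity, and show by examples that it cannot be dropped. The question about the primal rate raised at the end of [11] was answered in [16].

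Our subject is the case lying between the two examples of [11], where $\bar x$ is a local minimizer and MFCQ holds. If the multiplier is unique, noncriticality is then equivalent to SOSC (see [3], [11, Proposition 4], and [6] for an extension). With nonunique multipliers, as pointed out in [11], there may be no multiplier for which $\mathcal H$ is even nonnegative on $C$. This can happen even under quadratic growth [2]. One may still hope that sSQP works near some noncritical multiplier, or that a refined condition on derivatives identifies the multipliers near which it works.

In Sect. 2 we prove that if no multiplier of such a minimizer is critical, then all of them satisfy SOSC. Section 3 reduces (5) to a complementarity problem for a class of minimax problems. Section 4 contains the main result. For $C^\infty$ problems whose multipliers form a simplex with only one vertex critical, the noncritical multipliers with Property 2 can form any relatively open set. Moreover, this set can be prescribed without changing any derivative of the data at $\bar x$. Section 5 treats quadratic growth, and gives an example in three variables where Property 2 fails at every multiplier. Both hopes above are therefore false in general.

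The following terminology is used below; see [5] for background. By $\mathrm{LCP}(H,q)$ we mean the linear complementarity problem $0\le y\perp Hy+q\ge0$. A matrix $H$ is $R_0$ if $\mathrm{LCP}(H,0)$ has only the zero solution. We call a solution $y$ *regular* if $y+Hy+q>0$ and the principal submatrix of $H$ on the support of $y$ is nonsingular (or empty). A $C^\infty$ function is *flat* at a point if it vanishes there with all its derivatives. The vector of ones is $\mathbf 1$, and $\Delta$ is the unit simplex in $\mathbf R^{d+1}$, with vertices $e^0,\dots,e^d$.

## 2 Minimizers with no critical multipliers

We begin with a statement that needs no constraint qualification.

**Proposition 1** *Suppose that a nonempty compact set $\mathcal K\subset\mathcal M$ satisfies*

$$\max_{(\lambda,\mu)\in\mathcal K}\langle\mathcal H(\lambda,\mu)\xi,\xi\rangle\ge0\quad\forall\xi\in C. \tag{6}$$

*If some $(\bar\lambda,\bar\mu)\in\mathcal M$ violates SOSC, then the convex hull of $\mathcal K\cup\{(\bar\lambda,\bar\mu)\}$ contains a critical multiplier.*

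*Proof* We may assume that $\mathcal K$ is convex. Since SOSC is violated, $C\ne\{0\}$. For $t\in[0,1]$, let $\mathcal K_t=(1-t)\mathcal K+t(\bar\lambda,\bar\mu)$ and

$$F_t(\xi)=\max_{(\lambda,\mu)\in\mathcal K_t}\langle\mathcal H(\lambda,\mu)\xi,\xi\rangle.$$

As $\mathcal H$ is affine, $F_t=(1-t)F_0+tF_1$. The minimum of $F_t$ over the unit vectors of $C$ is therefore continuous in $t$. It is nonnegative at $t=0$ and nonpositive at $t=1$. Fix $t$ at which it is zero, and let $\bar\xi$ attain it. By homogeneity, $\bar\xi$ minimizes $F_t$ over $C$.

The set

$$Y=\{\mathcal H(\lambda,\mu)\bar\xi\mid(\lambda,\mu)\in\mathcal K_t,\ \langle\mathcal H(\lambda,\mu)\bar\xi,\bar\xi\rangle=0\}$$

is nonempty, compact and convex. By Danskin's formula, the derivative of $F_t$ at $\bar\xi$ in a direction $\xi$ is $2\max_{y\in Y}\langle y,\xi\rangle$. This is nonnegative for $\xi\in C$, because $\bar\xi+C\subset C$.

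If $Y$ were disjoint from $C^*$, strict separation would give $\xi\in C$ for which this maximum is negative. Hence $Y$ meets $C^*$, so (4) holds with $\xi=\bar\xi$ for a multiplier in $\mathcal K_t$. $\square$

When $C$ is a subspace, this fact about quadratic forms is closely related to the topological theory of quadratic inequalities in [1].

At a local minimizer satisfying MFCQ, the set $\mathcal M$ is nonempty and compact, and (6) holds with $\mathcal K=\mathcal M$ [4, Theorem 3.45]. Proposition 1 and the facts recalled in Sect. 1 now give the following.

**Theorem 1** *If $\bar x$ is a local minimizer of (1) satisfying MFCQ, the following are equivalent:*

(a) *no multiplier is critical;*

(b) *every multiplier satisfies SOSC;*

(c) *every multiplier has Properties 1 and 2.*

*Remark 1* Robinson [13] proved that MFCQ and (b) imply upper Lipschitz stability of the KKT solutions near $\{\bar x\}\times\mathcal M$. For canonical perturbations, this stability implies (a) [11, Proposition 3]. Theorem 1 thus shows that his second-order assumption is necessary for it at local minimizers satisfying MFCQ. Example 2 in [11] shows that MFCQ cannot simply be omitted from Theorem 1.

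## 3 Reduction of subproblems to complementarity problems

All our examples have variables $x=(v,z)$, where $v=(u,s)\in\mathbf R^N\times\mathbf R$ and $z\in\mathbf R$, and are of the form

$$\text{minimize } z\quad\text{subject to}\quad\phi_i(v)-z\le0,\ \ i=0,\dots,d,\qquad-u\le0. \tag{7}$$

We assume that

$$\phi_i(0)=0,\qquad\phi_i'(0)=0,\qquad\phi_i''(0)=\begin{pmatrix}H_i&0\\0&1\end{pmatrix}.$$

The variable $s$ may also be absent, in which case the corresponding components are deleted below.

The point $\bar x=0$ satisfies MFCQ, as the direction $(\mathbf 1,0,1)$ shows. Write $\mu=(\nu,w)$ according to the two groups of constraints. Then

$$\mathcal M=\Delta\times\{0\},\qquad C=\mathbf R^N_+\times\mathbf R\times\{0\}.$$

We identify multipliers with points of $\Delta$, and put $H(\nu)=\sum_i\nu_iH_i$. By (4), $\nu$ is noncritical if and only if $H(\nu)$ is $R_0$.

Let $\ell_i(v)=\phi_i(\tilde v)+\langle\phi_i'(\tilde v),v-\tilde v\rangle$. For $\sigma>0$, the stationary points of (5) are the solutions of

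$$\sum_i\nu_i=1,\qquad0\le\nu_i\perp z-\ell_i(v)+\sigma(\nu_i-\tilde\nu_i)\ge0,\quad i=0,\dots,d, \tag{8}$$

$$\sum_i\nu_i\phi_i'(\tilde v)+\sum_i\tilde\nu_i\phi_i''(\tilde v)(v-\tilde v)=(w,0), \tag{9}$$

$$0\le w\perp u+\sigma(w-\tilde w)\ge0. \tag{10}$$

The next lemma attaches a vector $q$ to the current point, and uses the direction of $q$ to test solvability of this system.

**Lemma 1** *Let $\bar\nu\in\Delta$ be noncritical, and put $H=H(\bar\nu)$, $\bar\mu=(\bar\nu,0)$. For each current point near $(\bar x,\bar\mu)$ with $\sigma>0$, the system consisting of (8), (9) and*

$$u=\sigma(\tilde w-w) \tag{11}$$

*has a unique solution. It satisfies $v=O(\sigma)$ and $\nu-\tilde\nu=O(\sigma)$. Denote its $w$-component by $q$. For any sequence of such current points converging to $(\bar x,\bar\mu)$, the following hold.*

(a) *Suppose that $q=0$ along the sequence, or that $q/\|q\|\to\bar q$ and $\mathrm{LCP}(H,\bar q)$ has a regular solution. Then eventually (5) has a stationary point within distance $O(\rho)$ of the current point.*

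(b) *Suppose that $q/\|q\|\to\bar q$ and $\mathrm{LCP}(H,\bar q)$ has no solution. Then all but finitely many points of the sequence have neighborhoods consisting of current points for which (5) has no stationary point.*

*Proof* Property 1 gives $\|\tilde x\|+\|\tilde w\|+\operatorname{dist}(\tilde\nu,\Delta)=O(\sigma)$. Let $\pi_\Delta$ be the Euclidean projection onto $\Delta$. By the optimality conditions for this projection, (8) says that

$$\nu=\nu(v):=\pi_\Delta\big(\tilde\nu+\ell(v)/\sigma\big),$$

with $z$ determined by any index $i$ for which $\nu_i>0$. Since $\phi_i(\tilde v)=O(\sigma^2)$ and $\phi_i'(\tilde v)=O(\sigma)$, the map $\nu(\cdot)$ has Lipschitz constant $O(1)$, and

$$v=O(\sigma)\quad\Longrightarrow\quad\nu(v)-\tilde\nu=O(\sigma),\quad z=O(\sigma^2). \tag{12}$$

After substituting $\nu(v)$, the left-hand side of (9) equals $(Hu,s)+R(v)$. Here $R=(R_u,R_s)$ has global Lipschitz constant $o(1)$, and $R(0)=O(\sigma)$.

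Introduce $y=u+\sigma(w-\tilde w)$. This relation and (9) are equivalent to $w=Hu+R_u(v)$ together with

$$u=y+\sigma\tilde w-\sigma(Hu+R_u(v)),\qquad s=-R_s(v).$$

The right-hand sides define a contraction in $v$ with constant $o(1)$. Thus every $y$ determines unique $v(y)$ and $w(y)$. Both $v(y)-(y,0)$ and $w(y)-Hy$ have Lipschitz constants $o(1)$, while $v(0)$ and $q=w(0)$ are $O(\sigma)$. In view of (12), this proves the first assertions. System (8)–(10) now reduces to

$$0\le y\perp w(y)\ge0. \tag{13}$$

If $q=0$, then $y=0$ solves (13). Otherwise, rescale (13) by setting $W(y)=w(\|q\|y)/\|q\|$. The map $W(y)-Hy-\bar q$ has Lipschitz constant $o(1)$ and value $o(1)$ at the origin.

For (a), let $\bar y$ be a regular solution with support $J$. Since $H_{JJ}$ is nonsingular, the contraction principle gives solutions of $W_J(y)=0$ that vanish outside $J$ and tend to $\bar y$. The remaining inequalities are strict at $\bar y$, so they eventually hold. Hence (13) has a solution $y=O(\|q\|)$. Then $v(y)$ and $w(y)$ are $O(\sigma)$. By (12), the whole step is $O(\sigma)=O(\rho)$.

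For (b), suppose that $0\le y\perp W(y)\ge0$ has solutions along a subsequence. If they are bounded, an accumulation point solves $\mathrm{LCP}(H,\bar q)$. If they are unbounded, normalizing them gives in the limit a nonzero solution of $\mathrm{LCP}(H,0)$. Both are impossible, so (5) eventually has no stationary point along the sequence.

Finally, $q$ depends continuously on the current point, since it comes from the fixed point of a uniform contraction. Surround the $k$th point by a ball of radius at most $1/k$, on which $\sigma>0$ and $q/\|q\|$ varies by at most $1/k$. The preceding argument applies to every choice of one point from each ball. This proves (b). $\square$

## 4 Minimizers with one critical multiplier

For ordinary SQP, the example in [3] shows that a cubic term can destroy solvability of subproblems. To exhibit a similar dependence on higher-order terms for sSQP, we first need a problem on which the method works. This takes some care, since the term $\sigma\tilde w$ in (10) already shifts the constraints in every direction. For instance, sSQP fails on the example of [3] even without its cubic term.

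In the complementarity problem, however, these shifts produce only vectors in the range of the Hessian. We therefore look for a singular symmetric matrix whose unsolvable right-hand sides are separated from its range. Coverings by complementary cones are a classical subject [5, 12], and the next lemma supplies the covering we need.

**Lemma 2** *For every $d\ge1$, there exist a symmetric matrix $M$ of order $d+6$, a vector $\zeta\in\ker M$ and a vector $q^*$ such that:*

(a) *$\dim\ker M=d+1$ and $\langle\zeta,q^*\rangle<0$;*

(b) *$M$ is $R_0$, and $\mathrm{LCP}(M,q^*)$ has no solution;*

(c) *$\mathrm{LCP}(M,q)$ has a regular solution whenever $q\ne0$ and $\langle\zeta,q\rangle\ge0$.*

*Proof* Put $r=d+3$. Let $0<\delta\le1/10$ and $\omega=1+\delta^3$. Components of vectors in $\mathbf R^3$ are indexed modulo 3. Let $D$ be the $3\times r$ matrix whose $j$th column $c^j$ is given by

$$c^j_j=1,\qquad c^j_{j+1}=\omega,\qquad c^j_{j+2}=\delta^2.$$

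The number $\gamma=\|c^j\|^2-\omega$ is independent of $j$ and is at least 1. Define the $r\times r$ matrix $S$ and the matrix $M$ by

$$S_{jk}=\frac\gamma2\left(10^{j-k}+10^{k-j}\right),\qquad M=\begin{pmatrix}S-D^{\mathrm T}D&D^{\mathrm T}\\D&-I\end{pmatrix}.$$

The block $T=S-D^{\mathrm T}D$ has diagonal entries $-\omega$. Its other entries are at least 2, because $\|c^j\|^2<3$.

Write $y=(\alpha,\beta)$ and $q=(\tau,-a)$ in $\mathbf R^r\times\mathbf R^3$. Then $\mathrm{LCP}(M,q)$ reads

$$0\le\alpha_j\perp\tau_j-\omega\alpha_j+\sum_{k\ne j}T_{jk}\alpha_k+\langle c^j,\beta\rangle\ge0,\quad j=1,\dots,r, \tag{14}$$

$$0\le\beta\perp D\alpha-a-\beta\ge0. \tag{15}$$

Set

$$q^*=(\mathbf 1,-\mathbf 1),\qquad\zeta=(\hat\alpha,D\hat\alpha),\qquad\hat\alpha=(-10,101,-10,0,\dots,0).$$

To prove (a), note that $\ker M=\{(\alpha,D\alpha)\mid S\alpha=0\}$. The kernel of $S$ is the orthogonal complement of the two vectors $(10^j)_j$ and $(10^{-j})_j$. It has dimension $r-2=d+1$ and contains $\hat\alpha$. Moreover,

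$$\langle\zeta,q^*\rangle=\sum_j\hat\alpha_j\big(1-\langle c^j,\mathbf 1\rangle\big)=-81(\omega+\delta^2). \tag{16}$$

To prove (b), let $(\alpha,\beta)$ solve $\mathrm{LCP}(M,\theta q^*)$ with $\theta\in\{0,1\}$. Suppose that $\alpha$ has at least two positive components, and let $\alpha_j$ be the smallest of them. The $j$th slack in (14) is then at least $(2-\omega)\alpha_j>0$, contradicting complementarity.

Suppose next that $\alpha_j$ is the only positive component. Write $c=c^j$ and $J=\{i\mid\beta_i>0\}$. From (15) we obtain $\theta\le\delta^2\alpha_j$, and $\beta_i=c_i\alpha_j-\theta$ for $i\in J$. The $j$th slack in (14) vanishes, so

$$\alpha_j\Big(\sum_{i\in J}c_i^2-\omega\Big)=\theta\Big(\sum_{i\in J}c_i-1\Big).$$

Consequently,

$$\Big|\sum_{i\in J}c_i^2-\omega\Big|\le\delta^2\Big|\sum_{i\in J}c_i-1\Big|.$$

If $J$ contains exactly one of $j$ and $j+1$, the left-hand side is at least $\delta^3-\delta^4$ and the right-hand side is at most $2\delta^4$. Otherwise, the left-hand side is at least 1 and the right-hand side is at most $2\delta^2$. Neither is possible. Hence $\alpha=0$, and (15) forces $\theta=0$ and $\beta=0$.

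We claim that (c) holds for all small $\delta$. If not, take $\delta\to0$ and unit vectors $q=(\tau,-a)$ violating (c), converging to $\bar q=(\bar\tau,-\bar a)$.

Suppose first that some $j$ satisfies $\bar\tau_j>\bar a_j$ or $\bar\tau_j<\bar a_{j+1}$. Put $i=j$ in the former case and $i=j+1$ in the latter. With $c=c^j$, set

$$\alpha_j=\frac{c_ia_i-\tau_j}{c_i^2-\omega},\qquad\beta_i=c_i\alpha_j-a_i,$$

and set all other components to zero. The slacks corresponding to $\alpha_j$ and $\beta_i$ vanish. The denominator is $-\delta^3$ in the former case and $\omega\delta^3$ in the latter, so $\delta^3\alpha_j$ and $\delta^3\beta_i$ have positive limits. Every other slack is at least $\delta^2\alpha_j-1$, which tends to $+\infty$. The principal submatrix on the support has determinant $\omega-c_i^2\ne0$. We have found a regular solution, a contradiction.

In the remaining case, $\bar a_{j+1}\le\bar\tau_j\le\bar a_j$ for all $j$. Since the indices of $\bar a$ are cyclic, all these numbers are equal. Thus $\bar q=\theta q^*$ with $\theta\ne0$. As $\zeta$ stays bounded, (16) and $\langle\zeta,q\rangle\ge0$ give $\theta<0$.

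Take $\alpha=0$ and $\beta=-a$, which is eventually positive. The slacks in (15) vanish, those in (14) tend to $\theta-2\theta>0$, and the principal submatrix is $-I$. This solution is again regular, a contradiction. $\square$

Fix $M$, $\zeta$ and $q^*$ as in Lemma 2. Consider (7) with $N=d+6$ and

$$\phi_i(u,s)=\frac12s^2+Q_i(u)+\langle\psi_i(s),u\rangle, \tag{17}$$

where

$$Q_0(u)=\frac14\|Mu\|^4,\qquad Q_i(u)=\frac12\langle Mu,u\rangle,\quad i=1,\dots,d.$$

The functions $\psi_i:\mathbf R\to\mathbf R^N$ are $C^\infty$, with $\psi_i(0)=\psi_i'(0)=0$. Then $H(\nu)=(1-\nu_0)M$, so $e^0$ is the only critical multiplier.

We record three relations for the solution of (8), (9), (11) near a noncritical multiplier. The $s$-component of (9) is

$$\tilde s+\sum_i\nu_i\langle\psi_i'(\tilde s),\tilde u\rangle+\sum_i\tilde\nu_i\Big[\langle\psi_i'(\tilde s),u-\tilde u\rangle+\big(1+\langle\psi_i''(\tilde s),\tilde u\rangle\big)(s-\tilde s)\Big]=0.$$

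Here $\psi_i'(\tilde s)=O(|\tilde s|)$, both $u$ and $\tilde u$ tend to zero, and $\sum_i\tilde\nu_i\to1$. Therefore

$$s-\tilde s=-(1+o(1))\tilde s. \tag{18}$$

Let $P$ be the orthogonal projector onto $\ker M$. It annihilates the gradients and Hessians of all $Q_i$. The $u$-component of (9) thus gives

$$Pq=P\hat q,\qquad\text{where}\quad\hat q=\sum_i\nu_i\psi_i(\tilde s)+(s-\tilde s)\sum_i\tilde\nu_i\psi_i'(\tilde s). \tag{19}$$

If $\tilde u=\tilde w=0$, then $u=-\sigma q$ by (11), and the same component gives

$$(I+\sigma H(\tilde\nu))q=\hat q. \tag{20}$$

It follows from the definitions that the multipliers with both Properties 1 and 2 always form a relatively open set of noncritical multipliers. In the present setting, there is no further restriction on this set.

**Theorem 2** *Let $d\ge1$, and let $G$ be any relatively open subset of $\Delta\setminus\{e^0\}$, possibly empty. There exist $C^\infty$ functions $\psi_i$, flat at $0$, for which problem (7), (17) has the following properties.*

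(a) *The point $\bar x=0$ is the unique global minimizer and satisfies MFCQ. Its multiplier set is $\Delta\times\{0\}$, and only $(e^0,0)$ is critical.*

(b) *Every $\bar\nu\in G$ has Properties 1 and 2, so sSQP is locally superlinearly convergent near $(\bar x,(\bar\nu,0))$.*

(c) *If $\bar\nu\in\Delta\setminus G$ is noncritical, every neighborhood of $(\bar x,(\bar\nu,0))$ contains an open set of current points for which (5) has no stationary point. This set includes points with $\tilde x$ feasible and $\tilde\mu\ge0$.*

*For fixed $d$, the Taylor series of the data at $\bar x$ do not depend on $G$.*

*Proof* The set $B=\Delta\setminus G$ is nonempty and compact. Choose a sequence $\{b^k\}\subset B$ whose set of accumulation points is $B$. By Lemma 2(a), there is an injective linear map

$$E:\{\nu\in\mathbf R^{d+1}\mid\langle\mathbf 1,\nu\rangle=0\}\to\ker M\cap\zeta^\perp.$$

Let $\chi:\mathbf R\to[0,1]$ be $C^\infty$, supported in $(-1/2,1/2)$, and equal to 1 near 0. For a constant $\kappa>0$, define

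$$p_i(t)=-q^*+\sum_{k=1}^\infty\chi(t-k)\Big[\Big(1+\frac1k\Big)q^*+E(e^i-b^k)\Big], \tag{21}$$

$$\psi_i(s)=-\kappa\exp(-1/s^2)\,p_i(1/s)\quad(s\ne0),\qquad\psi_i(0)=0.$$

The summands in (21) have disjoint supports, so $p_i$ and each of its derivatives are bounded. Hence $\psi_i$ is $C^\infty$ and flat at 0. This gives the assertion about Taylor series.

In (a), only minimality remains to be checked. Since $M$ is $R_0$, there is $c>0$ such that $Q_0(u)\ge c\|u\|^4$ for $u\ge0$. Choose $\kappa$ so small that

$$\|\psi_0(s)\|\le\min\{s^2/4,\ c/2\}\quad\forall s.$$

Use the first bound when $\|u\|\le1$ and the second when $\|u\|>1$. This shows that $\phi_0(u,s)>0$ whenever $u\ge0$ and $(u,s)\ne0$. Every feasible $x\ne0$ therefore has $z>0$.

To prove (b), suppose that Property 2 fails at $\bar\nu\in G$. Then there is a sequence of current points converging to $(\bar x,(\bar\nu,0))$ such that the $k$th subproblem has no stationary point within distance $k\rho$. These points have $\sigma>0$, since a KKT point is stationary for its own subproblem.

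By Lemma 1(a), $q\ne0$ eventually. Passing to a subsequence, let $q/\|q\|\to\bar q$. As $H(\bar\nu)$ is a positive multiple of $M$, Lemmas 1(a) and 2(c) will give a contradiction once we show that

$$\langle\zeta,\bar q\rangle\ge0. \tag{22}$$

If $\tilde s=0$ along a subsequence, then $Pq=0$ there by (19), and (22) follows. So assume $\tilde s\ne0$. We have

$$\psi_i'(\tilde s)=-2\kappa\tilde s^{-3}\exp(-1/\tilde s^2)\big(p_i(1/\tilde s)+O(|\tilde s|)\big).$$

Put $\Lambda=2\kappa\tilde s^{-2}\exp(-1/\tilde s^2)>0$. Since $\psi_i(\tilde s)=o(\Lambda)$, relations (18) and (19) yield

$$\hat q=\Lambda\Big(\sum_i\bar\nu_ip_i(1/\tilde s)+o(1)\Big).$$

By (21), along a further subsequence the sum converges to a vector

$$\bar p=\theta E(\bar\nu-b)-(1-\theta)q^*,\qquad\theta\in[0,1],\quad b\in B.$$

If $\theta<1$, then $\langle\zeta,\bar p\rangle>0$. If $\theta=1$, then $\langle\zeta,\bar p\rangle=0$ and $P\bar p=E(\bar\nu-b)\ne0$, because $\bar\nu\notin B$. In both cases, $P\bar p\ne0$ and $\langle\zeta,\bar p\rangle\ge0$. It follows that

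$$\|q\|\ge\|Pq\|=\Lambda\big(\|P\bar p\|+o(1)\big),\qquad\langle\zeta,q\rangle=\Lambda\big(\langle\zeta,\bar p\rangle+o(1)\big).$$

The first relation shows that $\Lambda/\|q\|$ is bounded. Dividing the second by $\|q\|$ gives (22).

To prove (c), take a subsequence with $b^k\to\bar\nu$, and consider the feasible current points

$$\tilde u=0,\qquad\tilde s=\frac1k,\qquad\tilde z=\frac1{2k^2},\qquad\tilde\nu=b^k,\qquad\tilde w=0.$$

They have $\sigma>0$. Each $p_i$ is constant near $k$, and $\sum_ib^k_ip_i(k)=q^*/k$. Hence (18) and (19) give

$$\hat q=O\big(\exp(-k^2)\big)+2\kappa k\exp(-k^2)(1+o(1))q^*.$$

By (20), $q/\|q\|\to q^*/\|q^*\|$. The assertion follows from Lemmas 2(b) and 1(b). $\square$

Taking $G=\Delta\setminus\{e^0\}$ and $G=\emptyset$ gives two problems with identical Taylor series and opposite behavior at every noncritical multiplier. Thus, for $C^\infty$ problems, no condition on the multiplier and on the derivatives of the data at $\bar x$ is both necessary and sufficient for local convergence of sSQP. This remains so among noncritical multipliers of unique global minimizers satisfying MFCQ.

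For polynomial problems, we obtain the same conclusion for conditions of any fixed order, at strict local minimizers.

**Corollary 1** *For every integer $k\ge2$, there are two polynomial problems whose data have the same derivatives up to order $k$ at $\bar x=0$, with the following properties. In both, $\bar x$ is a strict local minimizer satisfying MFCQ, and its multipliers form a segment with exactly one critical element. Property 2 holds at all noncritical multipliers of the first problem and at none of those of the second.*

*Proof* Use (17) with $d=1$. Take $\psi_i=0$ in the first problem and $\psi_i(s)=-s^kq^*$ in the second. In both, $\phi_0\ge s^2/4+Q_0(u)$ near 0, which gives strict local minimality.

In the first problem, $Pq=0$ by (19). Thus (22) holds, and Property 2 follows as in the proof of Theorem 2(b).

In the second, take $\tilde u=\tilde w=0$, $\tilde z=0$, $\tilde\nu=\bar\nu$ and $\tilde s\downarrow0$. By (18)–(20), $q=\tilde s^k((k-1)q^*+o(1))$. Lemmas 2(b) and 1(b) apply. $\square$

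## 5 The case of quadratic growth

Quadratic growth means that $f(x)\ge f(\bar x)+c\|x-\bar x\|^2$ for some $c>0$ and all feasible $x$ near $\bar x$. It follows from SOSC at any one multiplier. Theorem 2 does not provide quadratic growth, but we can obtain it by giving up control of the multipliers in an arbitrarily small neighborhood of $e^0$.

**Proposition 2** *For every $d\ge1$ and $\varepsilon\in(0,1)$, there is $\eta>0$, independent of $G$, with the following property. Add $\frac\eta2\|Mu\|^2$ to $Q_0$ in the problem of Theorem 2. Then $\bar x$ remains the unique global minimizer, and $e^0$ satisfies SOSC. All $\bar\nu\in\Delta$ with $\bar\nu_0\le1-\varepsilon$ are noncritical, and assertions (b) and (c) of Theorem 2 remain valid for them.*

*Proof* The added term is positive on $\mathbf R^N_+\setminus\{0\}$, which gives minimality and SOSC. For $\bar\nu_0\le1-\varepsilon$,

$$H(\bar\nu)=(1-\bar\nu_0)\Big(M+\frac{\eta\bar\nu_0}{1-\bar\nu_0}M^2\Big).$$

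The matrix in parentheses tends to $M$ as $\eta\to0$, uniformly in such $\bar\nu$.

Assertions (b) and (c) of Lemma 2 persist for all matrices near $M$, with the same $\zeta$ and $q^*$. For (b), this follows from the limiting argument in the proof of Lemma 1(b). For (c), regular solutions persist under small changes of the matrix and the vector, and the unit vectors with $\langle\zeta,q\rangle\ge0$ form a compact set.

The projector $P$ onto $\ker M$ still annihilates the gradient and Hessian of $Q_0$. Hence (18)–(20) hold, and the rest of the proof of Theorem 2 is unchanged. $\square$

Proposition 2 leaves some multipliers that satisfy SOSC. Our last example shows that quadratic growth and MFCQ need not leave any multiplier with Property 2. Here the unsolvable subproblems also fill a fixed positive fraction of every small ball around each noncritical primal-dual solution. Consider

$$\begin{aligned}
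\text{minimize}\quad&z\\
\text{subject to}\quad&u_1u_2+\tfrac12(u_1^2-u_2^2)\le z,\\
&u_1u_2-\tfrac12(u_1^2-u_2^2)\le z,\qquad u_1\ge0,\quad u_2\ge0.
\end{aligned} \tag{23}$$

This is (7) with $d=1$ and without $s$. Parametrize the multipliers by $t=\nu_0-\nu_1\in[-1,1]$, so that

$$H(\nu)=\begin{pmatrix}t&1\\1&-t\end{pmatrix}.$$

**Theorem 3** *The origin is the unique global minimizer of (23), and it satisfies MFCQ and quadratic growth. Only the multiplier with $t=0$ is critical. Property 2 fails at every multiplier.*

*More precisely, for each multiplier with $t>0$, there is $c>0$ such that (5) has no stationary point for any sufficiently close current point satisfying*

$$|\tilde w_1|+\|\tilde u\|<c\,\tilde w_2. \tag{24}$$

*For $t<0$, the same holds with $\tilde w_1$ and $\tilde w_2$ interchanged.*

*Proof* Feasible points satisfy

$$z\ge u_1u_2+\tfrac12|u_1^2-u_2^2|\ge\tfrac12\|u\|^2.$$

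Thus the origin is the unique minimizer, and $3z\ge\|u\|^2+z^2$ at feasible points with $z\le1$. MFCQ was verified in Sect. 3.

For $t=0$, the vector $(1,0)$ solves $\mathrm{LCP}(H(\nu),0)$. By symmetry, it remains to consider $t>0$. In $\mathrm{LCP}(H(\nu),0)$, the equality $y_1(ty_1+y_2)=0$ forces $y_1=0$. Then $-ty_2\ge0$ forces $y_2=0$. So the multiplier is noncritical.

If no $c$ as in (24) exists, there is a sequence of current points converging to this primal-dual solution for which (5) has stationary points, $\tilde w_2>0$, and $|\tilde w_1|+\|\tilde u\|=o(\tilde w_2)$. For the solution of (8), (9), (11), we have

$$q=H(\tilde\nu)u+\sum_i(\nu_i-\tilde\nu_i)H_i\tilde u,\qquad u=\sigma(\tilde w-q),\qquad\nu-\tilde\nu=O(\sigma).$$

Hence $q=\sigma\tilde w_2((1,-t)+o(1))$.

In the limiting LCP with right-hand side $(1,-t)$, the first slack $ty_1+y_2+1$ is positive, so $y_1=0$. The second slack is then $-ty_2-t<0$. This LCP has no solution, and Lemma 1(b) gives a contradiction.

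Property 2 therefore fails for all $t\ne0$. The set of multipliers where it holds is relatively open, so it also fails for $t=0$. $\square$

By Theorem 1, no such example can have fewer critical multipliers.

*Remark 2* Away from $t=0$, the failure survives small changes of the Hessians and does not depend on the choice (2). Fix $\varepsilon\in(0,1)$. Replace $\phi_0$ and $\phi_1$ in (23) by $C^2$ functions with zero values and gradients at 0, and with Hessians there close enough to the original ones. MFCQ and quadratic growth persist.

For $t\ge\varepsilon$, the matrix $H=H(\nu)$ still has a negative $(2,2)$ entry and positive other entries. It is therefore $R_0$, and $H^{-1}$ has the same sign pattern. Take $\tilde x=0$, $\tilde\nu=\nu$ and $\tilde w=(0,\theta)$ with $\theta>0$. Then (9) and (10) give

$$0\le w\perp(H^{-1}+\sigma I)w-\sigma\tilde w\ge0.$$

The first row forces $w_1=0$. The second slack is then negative for every $\sigma$ with $0<\sigma\le-(H^{-1})_{22}$. The case $t\le-\varepsilon$ is symmetric.

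## 6 Concluding remarks

At a local minimizer satisfying MFCQ, the absence of critical multipliers is equivalent to SOSC at all multipliers, and it guarantees local superlinear convergence of sSQP near each of them. One critical multiplier is enough to lose Property 2 everywhere, even under quadratic growth. For $C^\infty$ data, it also allows the noncritical multipliers with Property 2 to form an arbitrary relatively open set that the Taylor series does not determine. Sufficient conditions weaker than SOSC remain possible for inequality constraints, but none stated through derivatives at the solution can be exact for smooth problems.

These results concern sSQP applied directly to (1). They do not restrict methods that first identify the active constraints, such as [15]. In Theorem 2, we make no claim about the relative volume of the points at which the method fails. We also leave open whether an arbitrary open set can be prescribed when quadratic growth holds and exactly one multiplier is critical. Theorem 3 settles this for the empty set.
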